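\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Dominated Actions at a Last Decision in Two-Player\\ Perfect-Recall Games: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing dominated actions shrinks a game tree without passing to the normal form. Ganzfried showed that, in two-player perfect-recall games with rational data, one can decide in polynomial time whether an action is strictly or weakly dominated by a mixture of the other actions at a reachable information set, provided the acting player never moves again afterwards. We give a simpler proof of this theorem and of its consequence for iterated removal. One pass of backward induction writes the gain from a dominating mixture as a nonnegative combination of the opponent's sequence probabilities. Weak dominance then says that some coefficient is positive, and strict dominance says that there is a positive coefficient along every possible route to the information set. The proof uses no duality theorem, no description of the realization-plan polytope, and no decomposition into pure strategies. Its only outside ingredient is that linear programs can be solved in polynomial time.
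\end{abstract}

\section{Introduction}
\label{se:intro}
A row of a payoff matrix is \emph{strictly dominated} if some mixture of the other rows pays more in every column. It is \emph{weakly dominated} if some such mixture pays at least as much in every column and more in one. Call the payoff difference in a column its \emph{slack}. Both notions ask for nonnegative slacks, and they differ in which slacks must be positive. Each can therefore be tested by a linear program; in the weak case one maximizes the sum of the slacks~\cite{CS05}.

In an extensive-form game it is useful to ask the same question about a single action, since an action can be cut out of the tree. Shimoji and Watson~\cite{SW98} studied dominance conditional on reaching an information set, and Gibson~\cite{Gib13} defined dominated actions through counterfactual values. Two things keep the matrix test from applying directly. The opponent may have exponentially many pure strategies. The opponent may also be able to avoid the information set, so a strict gain can be demanded only against some strategies.

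Ganzfried~\cite{Gan26} overcame both difficulties for two-player perfect-recall games, at information sets after which the acting player does not move again. That proof, the only earlier one we know, identifies the opponent's strategies with the polytope of realization plans~\cite{KMvS94,vS96}. For strict dominance it extracts a uniform margin by minimizing the ratio of gain to reach probability over pure plans. It extends the margin to all plans by writing them as convex combinations of pure ones, and then applies strong duality to obtain a program of polynomial size. For weak dominance it adds an argument that decomposes the uniform strategy into all of the pure strategies.

We prove the same theorems without these steps. We keep the idea of the matrix test, but attach a slack to each of the opponent's action sequences instead of to each column. A telescoping identity shows that suitable slacks certify dominance. Conversely, backward induction produces slacks for which the opponent always has an action of slack zero. An opponent who heads for the information set, and otherwise takes these actions, concedes exactly the slack lying along the way. This one observation gives the converse for both kinds of dominance (Proposition~\ref{pr:slack}).

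The tools are familiar. The recursion is the usual computation of a best response under perfect recall~\cite{KM92,vS96}. The inequalities saying that the slacks are nonnegative are the dual constraints of the sequence form~\cite{KMvS94,vS96}, which~\cite{Gan26} also uses. Telescoping identities like ours underlie counterfactual regret minimization~\cite{ZJBP07} and reward shaping~\cite{NHR99}. Our contribution is the criterion for strict dominance by sums of slacks along paths, and the short common proof that it permits.

\section{Extensive-form games}
\label{se:efg}
A game is given explicitly as a finite tree with $n$ nodes. Each internal node belongs to player~1, player~2, or chance, and each leaf $z$ pays $u_i(z)$ to player~$i$. Payoffs and chance probabilities are rational numbers written in binary, and the game need not be zero-sum. We write $\pi(h)$ for the product of the chance probabilities on the path to node $h$; it may be zero. Each player's nodes are partitioned into information sets. The actions at information set $J$ form the set $A(J)$, and actions at different information sets are regarded as different. A \emph{strategy} is a behavioral strategy: it specifies a distribution on $A(J)$ for each of the player's information sets.

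A player's \emph{sequence} at a node is the list of that player's actions on the path to it. We assume \emph{perfect recall}: at all nodes of an information set, the player to move has the same sequence. Hence a path meets each information set at most once, and a nonempty sequence is determined by its last action.

We need notation only for the sequences of player~2. Let $s(h)$ be this player's sequence at node $h$, and let $S$ be the set of all such sequences, including the empty sequence $\emptyset$. Then $|S|\le n$. Write $s\preceq t$ if $s$ is a prefix of $t$, allowing $s=\emptyset$ and $s=t$. For an information set $J$ of player~2, let $s_J$ be the sequence at its nodes. Each nonempty $s\in S$ equals $s_Jd$ for exactly one information set $J=J(s)$ and one action $d\in A(J)$. For a strategy $\sigma$ of player~2, let $y_s(\sigma)$ be the product of the probabilities that $\sigma$ gives to the actions of $s$, with $y_\emptyset(\sigma)=1$. The probabilities at $J$ sum to one, so
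\begin{equation}\label{eq:flow}
\sum_{d\in A(J)}y_{s_Jd}(\sigma)=y_{s_J}(\sigma).
\end{equation}

The one result that we use without proof is due to Khachiyan~\cite{Kha79}: given a linear program with rational coefficients, one can find an optimal solution, or determine that the program is infeasible or that it is unbounded, in time polynomial in its encoding length.

\section{Dominated actions}
\label{se:dominated}
We use the definitions of~\cite{Gan26}. Let $I$ be an information set of player~$i$ that is \emph{reachable}, meaning that some strategy profile reaches it with positive probability. Let $c\in A(I)$, and let $\mathbf p$ be a distribution on $A(I)\setminus\{c\}$. Call a profile $(\sigma_i,\sigma_{-i})$ \emph{relevant} if it reaches $I$ with positive probability and $\sigma_i$ always chooses $c$ at $I$. Let $\sigma_i^{\mathbf p}$ be obtained from $\sigma_i$ by playing $\mathbf p$ at $I$ and changing nothing else.

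\begin{definition}\label{de:strict}
The distribution $\mathbf p$ \emph{strictly dominates} $c$ if $u_i(\sigma_i^{\mathbf p},\sigma_{-i})>u_i(\sigma_i,\sigma_{-i})$ at every relevant profile.
\end{definition}

\begin{definition}\label{de:weak}
The distribution $\mathbf p$ \emph{weakly dominates} $c$ if $u_i(\sigma_i^{\mathbf p},\sigma_{-i})\ge u_i(\sigma_i,\sigma_{-i})$ at every relevant profile, and every $\sigma_i$ that belongs to a relevant profile belongs to one at which the inequality is strict.
\end{definition}

The action $c$ is \emph{strictly} (or \emph{weakly}) \emph{dominated} if some $\mathbf p$ strictly (or weakly) dominates it. We call $I$ a \emph{last decision} if player~$i$ does not move again on any path after acting at $I$. The opponent may move both before and after $I$, and we make no assumption about what either player observes of the other's actions.

\section{Algorithm for testing dominance at a last decision}
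\label{se:algorithm}
Let $I$ be a reachable last decision, which by symmetry we take to belong to player~1. Fix $c\in A(I)$ and a distribution $\mathbf p$ on $A(I)\setminus\{c\}$. As in~\cite{Gan26}, we begin by writing down the gain from replacing $c$ by $\mathbf p$. Let $Z_a$ be the set of leaves that follow action $a\in A(I)$. With the convention $p_c=-1$, put
\[
b_s=\sum_{a\in A(I)}p_a\sum_{z\in Z_a:\ s(z)=s}\pi(z)\,u_1(z),
\qquad
g(\sigma)=\sum_{s\in S}b_s\,y_s(\sigma).
\]
Let $q$ be the product of the probabilities that a strategy $\sigma_1$ gives to the actions of player~1's sequence at $I$. Since $I$ is a last decision, a leaf $z\in Z_a$ has probability $q\,\sigma_1(a)\,\pi(z)\,y_{s(z)}(\sigma)$ under $(\sigma_1,\sigma)$. The choice at $I$ affects neither $q$ nor the leaves that do not follow $I$. So if $\sigma_1$ always chooses $c$ at $I$, then
\[
u_1(\sigma_1^{\mathbf p},\sigma)-u_1(\sigma_1,\sigma)=q\,g(\sigma).
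\]
Let $T=\{s(h):h\in I,\ \pi(h)>0\}$, and say that $\sigma$ \emph{allows} $I$ if $y_t(\sigma)>0$ for some $t\in T$. The profile above is relevant exactly when $q>0$ and $\sigma$ allows $I$. Player~1 can make $q=1$, and $g(\sigma)=0$ when $\sigma$ does not allow $I$. The two definitions therefore read as follows.
\begin{itemize}
\item[(S)] $\mathbf p$ strictly dominates $c$ if and only if $g(\sigma)>0$ for every $\sigma$ that allows $I$.
\item[(W)] $\mathbf p$ weakly dominates $c$ if and only if $g$ is nonnegative and not identically zero.
\end{itemize}
In particular, either kind of dominance makes $g$ nonnegative everywhere.

Now let $\mathbf v$ assign a real number $v_J$ to each information set $J$ of player~2. Define the \emph{slack} of $s\in S$ by
\begin{equation}\label{eq:slack}
\rho_s=b_s+\sum_{K:\ s_K=s}v_K\;-\;v_{J(s)},
\end{equation}
where the final term is omitted for $s=\emptyset$. For every $\mathbf v$ and every $\sigma$,
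\begin{equation}\label{eq:identity}
g(\sigma)=\sum_{s\in S}\rho_s\,y_s(\sigma),
\end{equation}
because the coefficient of $v_J$ on the right is $y_{s_J}(\sigma)-\sum_{d\in A(J)}y_{s_Jd}(\sigma)$, which is zero by~\eqref{eq:flow}.

\begin{proposition}\label{pr:slack}
At a reachable last decision $I$ of player~1:
\begin{itemize}
\item[(a)] $\mathbf p$ strictly dominates $c$ if and only if, for some $\mathbf v$, all slacks are nonnegative and $\sum_{s\preceq t}\rho_s>0$ for every $t\in T$;
\item[(b)] $\mathbf p$ weakly dominates $c$ if and only if, for some $\mathbf v$, all slacks are nonnegative and $\sum_{s\in S}\rho_s>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that such a $\mathbf v$ exists. Then every term of~\eqref{eq:identity} is nonnegative. In~(a), if $y_t(\sigma)>0$ for some $t\in T$, then $y_s(\sigma)>0$ for all $s\preceq t$. One of these prefixes has positive slack, so $g(\sigma)>0$. In~(b), $g(\sigma)>0$ for any $\sigma$ that gives every action positive probability.

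Conversely, suppose that $\mathbf p$ dominates $c$ in either sense. In order of decreasing length of $s_J$, set
\begin{equation}\label{eq:backward}
v_J=\min_{d\in A(J)}\Bigl(b_{s_Jd}+\sum_{K:\ s_K=s_Jd}v_K\Bigr),
\end{equation}
and let $d_J$ attain the minimum. By~\eqref{eq:slack}, every nonempty sequence has nonnegative slack, and those ending in an action $d_J$ have slack zero.

For $t\in S$, let $\tau_t$ be the pure strategy that takes the actions of $t$ at their information sets and takes $d_J$ at every other $J$. Each prefix $s$ of $t$ has $y_s(\tau_t)=1$. Any other sequence $s$ ends in an action outside $t$, since its last action determines it. If $y_s(\tau_t)>0$, that action must be some $d_J$, and so $\rho_s=0$. Thus~\eqref{eq:identity} gives
\begin{equation}\label{eq:path}
g(\tau_t)=\sum_{s\preceq t}\rho_s .
\end{equation}
Taking $t=\emptyset$ yields $\rho_\emptyset=g(\tau_\emptyset)\ge0$, so all slacks are nonnegative. If the dominance is strict, then~\eqref{eq:path} is positive for each $t\in T$, because $\tau_t$ allows $I$. If it is weak, then $g$ is not identically zero, so by~\eqref{eq:identity} some slack is positive.
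\end{proof}

The slacks are affine functions of $(\mathbf p,\mathbf v)$, so we can search for both vectors at once. Let $\mathcal P_{\rm strict}$ consist of the sets $\{s:s\preceq t\}$ for $t\in T$, and let $\mathcal P_{\rm weak}=\{S\}$. For either family $\mathcal P$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{\mathbf p,\mathbf v,\delta}\quad&\delta\\
\text{s.t.}\quad
&\rho_s\ge0&&\text{for all }s\in S,\\
&\textstyle\sum_{s\in P}\rho_s\ge\delta&&\text{for all }P\in\mathcal P,\\
&\textstyle\sum_{a\ne c}p_a=1,\quad p_a\ge0&&\text{for all }a\in A(I)\setminus\{c\}.
\end{aligned}
\end{equation}
By Proposition~\ref{pr:slack}, $c$ is dominated in the corresponding sense exactly when this program has a feasible point with $\delta>0$. This includes the case $A(I)=\{c\}$, in which the program is infeasible. We obtain Algorithm~\ref{al:dom}, and with it the theorems of~\cite{Gan26}.

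\begin{algorithm}[!ht]
\caption{Slack test for action $c$ at a reachable last decision $I$}
\label{al:dom}
\begin{algorithmic}[1]
\STATE Traverse the tree to compute $S$, $T$, and the coefficients of the slacks~\eqref{eq:slack}.
\STATE Solve~\eqref{eq:lp}, with $\mathcal P_{\rm strict}$ to test strict dominance or $\mathcal P_{\rm weak}$ to test weak dominance.
\RETURN whether a positive value of $\delta$ is feasible
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorems 1 and 2]{Gan26}}]\label{th:test}
Given a two-player perfect-recall game whose payoffs and chance probabilities are rational, and an action at a reachable last decision, one can decide in polynomial time whether the action is strictly dominated and whether it is weakly dominated.
\end{theorem}

\begin{proof}
Program~\eqref{eq:lp} has $O(n)$ variables and constraints. Each coefficient is an integer of absolute value at most $n$, or a signed sum of at most $n$ products of at most $n$ input numbers. The program can therefore be written down, and solved~\cite{Kha79}, in polynomial time.
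\end{proof}

\begin{theorem}[{\cite[Theorem 3]{Gan26}}]\label{th:iterated}
In the same class of games, one can repeatedly remove strictly or weakly dominated actions at reachable last decisions of the current game, until no such action remains, in polynomial total time.
\end{theorem}

\begin{proof}
Traversing the tree identifies the last decisions, and an information set is reachable exactly when one of its nodes has $\pi(h)>0$. At most $n$ applications of Theorem~\ref{th:test} then find a removable action or show that there is none. Deleting an action and the subtrees below it leaves the path to every surviving node unchanged, so it preserves perfect recall and introduces no new numbers. Each deletion removes at least one node, so there are fewer than $n$ deletions.
\end{proof}

The proof of Proposition~\ref{pr:slack} also shows that if any $\mathbf v$ certifies a given $\mathbf p$, then the vector~\eqref{eq:backward} does. A given $\mathbf p$ can thus be checked with $O(n)$ arithmetic operations and comparisons: compute the $b_s$, compute $\mathbf v$ from the longest sequences to the shortest, and accumulate the slacks in the opposite direction. When $I$ has two actions there is only one possible $\mathbf p$, and no linear program is needed. This is the situation at every decision of the all-in-or-fold poker game in~\cite{Gan26}.

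\section{Example}
\label{se:example}
The following game illustrates the test. At the root information set $J$, player~2 chooses $O$, $L$, or $R$, and $O$ ends the game. After $L$ or $R$, player~1 chooses $a$, $a'$, or $c$ at $I$, without knowing which of the two was played. Action $c$ pays player~1 zero. Action $a'$ pays $-1$ after $L$ and $3$ after $R$. Action $a$ pays $-1$ after $R$. After $L$ it leads to an information set $K$, where player~2 chooses between $U$ and $D$, which pay player~1 the amounts $3$ and $5$. Here $T=\{L,R\}$.

Let $\mathbf p$ put probability $\theta$ on $a$ and $1-\theta$ on $a'$. Recursion~\eqref{eq:backward} gives $v_K=3\theta$ and $v_J=\min\{0,\,4\theta-1,\,3-4\theta\}$. If $\theta\notin[\frac14,\frac34]$, then $\rho_\emptyset=v_J<0$ and $\mathbf p$ does not dominate $c$. In particular, neither pure action does. For $\theta\in[\frac14,\frac34]$ the values are
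\[
\begin{array}{c|cccccc}
s&\emptyset&O&L&R&LU&LD\\ \hline
b_s&0&0&\theta-1&3-4\theta&3\theta&5\theta\\
\rho_s&0&0&4\theta-1&3-4\theta&0&2\theta
\end{array}
\]
The slacks are nonnegative and have positive sum, so $\mathbf p$ weakly dominates $c$ throughout this interval. Both routes to $I$ carry positive slack exactly when $\frac14<\theta<\frac34$, and these are the strictly dominating mixtures. The option $O$ of avoiding $I$ needs no special treatment.

\section{Conclusion}
\label{se:conclusion}
At a reachable last decision of a two-player perfect-recall game, dominance can be read from nonnegative slacks on the opponent's sequences, much as it is read from the columns of a matrix. Weak dominance requires positive slack somewhere, and strict dominance requires it along every possible route to the information set. Both statements follow from one identity and one backward pass.

Linear programming enters only in the search for the dominating mixture, and some tool of that strength is unavoidable. If we append a zero row to the payoff matrix of a zero-sum game, the new row is strictly dominated exactly when the original game has positive value. Any proof of Theorem~\ref{th:test} must therefore decide that question in polynomial time.

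Our argument relies on the gain being linear in the sequence probabilities of a single opponent with perfect recall. It does not address the extensions proposed in~\cite{Gan26}, in which the acting player moves again, there are more players, or recall is imperfect.

\end{document}
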